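\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Qr}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{A Local Principle of Conditioning for Adapted Sums\\ and the Price of Ignoring Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tight probability bounds for heavy-tailed data are usually derived under independence, but data are often collected adaptively. Let $S$ be a sum of adapted random vectors in $\R^d$, and let $F$ be the convolution of their conditional laws, that is, the law one would assign to $S$ by treating the realized design as fixed. We prove that the ball of a given radius around $S$ has $F$-mass at most $\eps$ with probability at most $\eps\exp(C\Gamma^4)$, where $\Gamma$ is essentially the metric entropy of the range of $F$. No moments are assumed, and the bound does not depend on the number of summands. For infinitely divisible conditional laws the factor is $\exp(C\Gamma^2)$, which we show to be optimal in every dimension. As a result, fixed-design confidence regions of any shape remain valid under any adaptive design, up to a small enlargement and a polylogarithmic change in the exponent. Large deviation upper bounds also pass from $F$ to $S$, at every speed and for non-convex rate functions. The proof continues a resampling probability into the complex plane.

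\medskip\noindent
\textbf{Keywords:} concentration inequality; principle of conditioning; decoupling; sub-Weibull random variables; adaptive design; large deviations.

\noindent\textbf{MSC2020:} 60E15; 60F10; 60G42; 62L05.
\end{abstract}

\section{Introduction}

Much of statistical theory rests on showing that a sum of random variables avoids a given set with high probability. The inequalities of Bernstein, Hoeffding and Bennett do this for half-lines, by means of the moment-generating function (MGF). That method makes little use of independence. Conditional MGFs can be multiplied along a filtration, so the same bounds hold for martingales \cite{freedman}, and for bounded martingales they can be sharpened to a comparison with Bernoulli sums \cite{bentkus}. For this reason the classical inequalities can be applied when each observation is designed in the light of the earlier ones \cite{abbasi}.

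Many variables that arise in high-dimensional inference have no MGF. A standard example is a sub-Weibull variable of order $\alpha<1$. Its size is measured by the Generalized Bernstein-Orlicz (GBO) norm \cite{kc,bk},
\[
\|X\|_{\phi_{\alpha,L}}=\inf\{\eta>0:\E\,\phi_{\alpha,L}(|X|/\eta)\le1\},\qquad
\phi_{\alpha,L}(x)=\exp(\min\{x^2,(x/L)^\alpha\})-1 .
\]
In \cite{bk}, Bong and Kuchibhotla determined, up to constants, the worst-case tails of weighted sums of independent variables with bounded GBO norms, using the moment formula of Lata{\l}a \cite{latala}. They applied the result to a nonlinear function of several sums, whose tail has three regimes. Variance-sensitive bounds for $\alpha\ge1$ were recently given in \cite{shenlv}. Martingale versions of such inequalities are obtained by a separate argument for each set of assumptions; see \cite{fgl,shenlv}. The sharpest fixed-design calculation, which uses the exact law of the sum, has no evident martingale version.

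This leads to a question that does not refer to any particular inequality. Let $S=X_1+\dots+X_n$ be an adapted sum, let $\mu_i$ be the conditional law of $X_i$ given the past, and put
\[
F=\mu_1*\dots*\mu_n .
\]
An analyst who ignores adaptivity takes the random measure $F$ to be the law of $S$. Every bound, $p$-value or confidence region that this analyst derives for $S$ is a statement about $F$. How often can $S$ fall where $F$ says that it should not?

Three kinds of answer are known. Jakubowski's principle of conditioning \cite{jakubowski} covers events of fixed probability. If $F$ converges in probability to a non-random law with non-vanishing characteristic function, then $S$ converges in distribution to that law. The method of stochastic exponentials \cite{puhalskii} reaches rare events, but works through conditional MGFs. Decoupling inequalities \cite{kw,dlpg} compare $S$ with a variable $\tilde S$ drawn from $F$. For instance, $\|S\|_p\le C\|\tilde S\|_p$ for all $p\geq 1$ \cite{hitczenko}. They need no MGF, but they concern only the size of $S$, and a constant factor in the threshold typically costs a power of the probability. It is also known that adaptivity can increase the probability of a single point by a polynomial factor \cite{gpz}.

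In this paper, we answer the question locally, and hence for sets of every shape. We show that the ball of radius $r$ around $S$ has $F$-mass at most $\eps$ with probability at most $\eps$ times a factor which is quasi-polynomial in $1/r$ and in $\log(1/\eps)$. To our knowledge, this is the first such comparison at the level of small balls. The proof has two parts. First we condition on the rare event and append the resulting log-likelihood ratio to the summands as an extra coordinate. This reduces the problem to a statement about typical paths. Then we keep each summand with a probability proportional to $\rho$, and resample the rest. Although the construction is meaningful only for real $\rho$, its characteristic function remains bounded in mean square on a complex disc, whatever the adaptive strategy. Smallness therefore propagates from the fully resampled sum towards the observed one. Conditioning with an entropy bound is a classical device \cite{csiszar}, and propagation of smallness has been used in a similar spirit for Littlewood-type problems \cite{be} and population recovery \cite{ms}.

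Our results are sharp when the conditional laws are infinitely divisible, a class that contains the Gaussian, Poisson and gamma laws and the Weibull laws of order $\alpha\le1$ \cite{svh}. In that case adaptivity squares the entropy term that already appears for independent summands. For general conditional laws we show that the correct power of the entropy lies between two and four.

\section{Main Results}\label{sec:main}

Let $X_1,\dots,X_n$ be random vectors in $\R^d$ adapted to a filtration $(\cF_i)_{i=0}^n$, and let $\mu_i$ be a regular conditional law of $X_i$ given $\cF_{i-1}$. We assume nothing else; in particular, the $X_i$ need not be centered or integrable. Besides $S=\sum_iX_i$ and $F=\mu_1*\dots*\mu_n$, we consider the \emph{accompanying law}
\[
F^\circ=\mathrm{CP}(\Lambda),\qquad \Lambda=\mu_1+\dots+\mu_n ,
\]
where $\mathrm{CP}(\Lambda)$ is the law of the sum of the points of a Poisson process with intensity $\Lambda$.

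Fix a resolution $r>0$, a range $R\ge r$ and a level $\eps\in(0,1)$. The event that $S$ is $\eps$-implausible under $F$ is
\[
\mathcal E(F)=\big\{F(B(S,r))\le\eps\ \text{ and }\ F(B(0,R)^c)\le\eps\big\},
\]
and $\mathcal E(F^\circ)$ is defined in the same way. The second condition fixes the scale. Some condition of this kind is needed, since a sufficiently diffuse law gives small mass to every ball. Our bounds are expressed through
\begin{equation}\label{eq:Gamma}
\Gamma=d\,\log\Big(\frac{2dR}{r}\,\log\frac e\eps\Big).
\end{equation}
If the summands are independent and $(\cF_i)$ is their natural filtration, then $F$ is the law of $S$. Covering $B(0,R)$ by sets of diameter $r$ then gives
\begin{equation}\label{eq:indep}
\Pr[\mathcal E(F)]\le\eps\big(1+(5R/r)^d\big)\le\eps\exp(C\Gamma).
\end{equation}
The proofs of the results below are in Section~\ref{sec:proofs}, and the sequence that attains the lower bound is constructed in Section~\ref{sec:extremal}.

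\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\E_{i-1}$ for conditional expectation given $\cF_{i-1}$. The letter $C$ denotes a positive absolute constant, and $C(\alpha)$ a constant depending only on $\alpha$. Both may change from line to line.

\subsection{Local Bound}

We begin with the bound for arbitrary adapted sequences.

\begin{theorem}\label{thm:general}
For every adapted sequence in $\R^d$, all $0<r\le R$ and all $\eps\in(0,1)$,
\begin{equation}\label{eq:general}
\Pr[\mathcal E(F)]\le\eps\exp(C\Gamma^4).
\end{equation}
\end{theorem}

For fixed $d$ and $R/r$, the right side is $\eps^{1-o(1)}$ as $\eps\to0$. The resolution enters only through its logarithm, so $r$ can be taken very small. For summands in $\mathbb Z^d$, the choice $r=1/2$ gives a bound for the single atom $F(\{S\})$.

\begin{remark}\label{rem:sets}
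Let $D\subset\R^d$, and let $D^r$ be its closed $r$-neighborhood. If $S\in D$, then $B(S,r)\subset D^r$. Hence
\begin{equation}\label{eq:sets}
\Pr\big[S\in D,\ F(D^r)\le\eps,\ F(B(0,R)^c)\le\eps\big]\le\eps\exp(C\Gamma^4).
\end{equation}
The set $D$ need not be convex, and it may depend on the whole path. Nor do the $\mu_i$ have to obey constraints fixed in advance, since only the laws that were actually used enter the statement.
\end{remark}

\subsection{Optimal Local Bound}

Next we determine the exact order of the loss when the reference law is infinitely divisible.

\begin{theorem}\label{thm:sharp}
For every adapted sequence in $\R^d$, all $0<r\le R$ and all $\eps\in(0,1)$,
\begin{equation}\label{eq:acc}
\Pr[\mathcal E(F^\circ)]\le\eps\exp(C\Gamma^2).
\end{equation}
If every $\mu_i$ is almost surely infinitely divisible, then also
\begin{equation}\label{eq:id}
\Pr[\mathcal E(F)]\le\eps\exp(C\Gamma^2).
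\end{equation}
Both bounds are tight. For every $d$ and every integer $k\ge2+\log d$, there are an adapted sequence in $\R^d$ with infinitely divisible conditional laws, and parameters $r,R,\eps$ with $kd\le\Gamma\le Ckd$, such that
\begin{equation}\label{eq:lower}
\Pr[\mathcal E(F)\cap\mathcal E(F^\circ)]\ge\eps\exp(\Gamma^2/C).
\end{equation}
\end{theorem}

Thus adaptivity replaces the term $\Gamma$ in \eqref{eq:indep} by $\Gamma^2$. In particular, no factor that is polynomial in $R/r$ and $\log(1/\eps)$ suffices, and the exponent must grow at least quadratically with the dimension.

\begin{remark}\label{rem:halfline}
The loss is not caused by irregular sets. For $d=1$, Section~\ref{sec:extremal} gives examples with arbitrarily large $\Gamma$ in which the left side of \eqref{eq:sets} is at least $\eps\exp(\Gamma^2/C)$ for a non-random half-line $D$. An exact one-sided $p$-value that ignores adaptivity can therefore be wrong by this factor.
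\end{remark}

\subsection{Large Deviation Bound}

Finally, we deduce a principle of conditioning for large deviations. For each $n$, let $S_n$ be an adapted sum in $\R^d$, where $d$ is fixed, and let $F_n$ be the convolution of its conditional laws.

\begin{corollary}\label{cor:ldp}
Let $v_n\to\infty$, let $I:\R^d\to[0,\infty]$ have compact level sets, and let $A_n$ be events. Suppose that for every closed $D\subset\R^d$,
\[
\limsup_{n\to\infty}\frac1{v_n}\log\,\operatorname*{ess\,sup}_{A_n}F_n(D)\le-\inf_DI .
\]
Then for every closed $D\subset\R^d$,
\[
\limsup_{n\to\infty}\frac1{v_n}\log\Pr[S_n\in D,\ A_n]\le-\inf_DI .
\]
\end{corollary}

The speed is arbitrary and $I$ need not be convex. Both features are needed for sub-Weibull summands of order $\alpha<1$, whose sample means typically have speed $n^\alpha$ and a rate function proportional to $|x|^\alpha$.

\section{Application}\label{sec:application}

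In this section, we apply the main results to inference from adaptively collected sub-Weibull data. At time $i$, the experimenter chooses an $\cF_{i-1}$-measurable design point $z_i\in B(0,1)\subset\R^d$ and observes
\[
y_i=\langle z_i,\theta\rangle+e_i .
\]
The conditional law of the $\cF_i$-measurable noise $e_i$ belongs to a class $\mathcal P_{z_i}$ of laws with $\phi_{\alpha,L}$-norm at most one. The classes are otherwise arbitrary. They may impose a variance bound, or consist of a single law.

A \emph{fixed-design region of level $e^{-t}$} assigns to every design $z=(z_1,\dots,z_n)$, in a measurable way, a closed set $\mathcal A(z)\subset\R^d$ such that
\[
\Pr\Big[\sum_iz_ie_i'\notin\mathcal A(z)\Big]\le e^{-t}
\]
whenever $z$ is non-random and the $e_i'$ are independent with laws in $\mathcal P_{z_i}$. The associated confidence set is $\{\vartheta:\sum_iz_i(y_i-\langle z_i,\vartheta\rangle)\in\mathcal A(z)\}$. Write $\bar L=\max\{1,L\}$.

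\begin{theorem}\label{thm:app}
Let $\mathcal A$ be a fixed-design region of level $e^{-t}$, where $t\ge1$. For every adaptive design and every $r\in(0,1]$,
\[
\Pr\Big[\operatorname{dist}\Big(\sum_iz_ie_i,\ \mathcal A(z)\Big)>r\Big]\le\exp\Big(-t+C(\alpha)\,d^4\log^4\frac{2dn\bar Lt}{r}\Big).
\]
If the noise laws are infinitely divisible, both fourth powers may be replaced by squares.
\end{theorem}

For example, let the noise be centered, let $\alpha\le1$, and suppose that $V=\sum_iz_iz_i^\top$ is invertible. The least squares estimator satisfies $\langle x,\hat\theta-\theta\rangle=\sum_ia_ie_i$ with $a_i=x^\top V^{-1}z_i$. For a fixed design, \cite[Theorem 2.3]{bk} bounds this error by
\[
C(\alpha)\big(\bar L\|a\|_2\sqrt t+L\|a\|_\infty t^{1/\alpha}\big)
\]
with probability at least $1-e^{-t}$. Under an adaptive design the weights $a_i$ depend on the future, so the error is not a martingale transform. By Theorem~\ref{thm:app} the bound nevertheless persists with the same constant, after adding $r|V^{-1}x|$ and correcting the level. The same is true of the exact fixed-design quantile.

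A second example is the heterogeneity statistic $\sum_{l=1}^m(\hat\Sigma^{(l)}_{jk}-\Sigma^{(l)}_{jk})^2$ of \cite[Section 3]{bk}, which is formed from $m$ sample covariance matrices of size $q\times q$. Suppose that observations are allocated to the $m$ groups adaptively, with at least one in each group. Let $z_i$ be the basis vector of the chosen group and $e_i$ the centered product of coordinates $j$ and $k$. Given the group sizes, the square root of the statistic is a $1$-Lipschitz function of $\sum_iz_ie_i$. Simultaneous inference on all entries uses $t$ of order $\log q$. Taking $r=1/n$, we find that the fixed-design critical values retain the exponent $(1-o(1))t$ once $\log q\gg m^4\log^4(n\log q)$.

\section{Discussion}

We have compared an adapted sum with the convolution of its conditional laws on arbitrarily small balls and at arbitrarily small probabilities. The logarithm of the loss is a power of the entropy $\Gamma$, and for infinitely divisible laws it is exactly the square. We have not optimized the constants. The results are informative when $\log(1/\eps)$ exceeds the relevant power of $\Gamma$, and not at conventional significance levels.

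By taking homomorphic images of $\mathbb Z^d$, Theorem~\ref{thm:general} also yields a bound on finite abelian groups. Commutativity cannot be dropped, even on a compact group. In $SO(3)$, let $v_1,\dots,v_n=-v_1$ be equally spaced unit vectors on half a great circle, and let $H_i$ be the group of rotations about $v_i$. Put $S_i=X_1\cdots X_i$, and let $\mu_i$ be Haar measure on $S_{i-1}^{-1}H_iS_{i-1}$. Given the path, draw independent $Y_i\sim\mu_i$. Then
\[
D:=Y_1\cdots Y_nS_n^{-1}=\prod_{i=1}^nS_{i-1}Y_iS_i^{-1}
\]
is a product of independent Haar elements of $H_1,\dots,H_n$. The mean of such an element is the projection onto its axis, so $\langle Dv_n,v_1\rangle$ has conditional mean $\cos^{n-1}(\pi/(n-1))\to1$. On the other hand, $\|D-\mathrm{Id}\|_{\rm op}\le1$ forces $\langle Dv_n,v_1\rangle\le0$. The $F$-mass of the unit ball around $S_n$ therefore tends to zero uniformly over all paths.

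Two questions remain open. The first is whether \eqref{eq:id} holds without infinite divisibility. The second is for which families of sets, such as balls in a Hilbert space, the dependence on $d$ in \eqref{eq:sets} can be removed.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary Lemmas}

We use four standard facts.
\begin{itemize}
\item \emph{Freedman's inequality} \cite{freedman}. If real martingale differences are bounded by $c$ in absolute value, and their conditional variances sum to at most $v$, then their sum exceeds $t>0$ with probability at most $\exp(-t^2/(2v+2ct))$.
\item \emph{L\'evy's inequality} \cite[Proposition 2.3]{lt}. Independent symmetric vectors satisfy $\Pr[\max_i|Y_i|>t]\le2\Pr[|\sum_iY_i|>t]$.
\item \emph{Weak symmetrization.} If a real variable $Y$ has median $m$ and $Y'$ is an independent copy, then $\Pr[|Y-m|>t]\le2\Pr[|Y-Y'|>t]$.
\item \emph{Mecke's formula} \cite[Theorem 4.1]{lp}. For a Poisson process $\mathcal N$ with intensity $\lambda$ and $f\ge0$, $\E[\mathcal N(D)f(\mathcal N)]=\int_D\E f(\mathcal N+\delta_x)\,\lambda(dx)$.
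\end{itemize}
We also note that for events $E_i\in\cF_i$ and $b>0$,
\begin{equation}\label{eq:count}
\Pr\Big[\text{some }E_i\text{ occurs, and }\sum_i\Pr[E_i\mid\cF_{i-1}]\le b\Big]\le b .
\end{equation}
Indeed, with $p_i=\Pr[E_i\mid\cF_{i-1}]$, a union bound shows that the left side is at most $\E\sum_ip_i\one\{p_1+\dots+p_i\le b\}$.

The main step is the following statement about typical paths.

\begin{lemma}\label{lem:typical}
There are absolute constants $C_0,N_0$ with the following property. Let $N\ge\max\{N_0,d^{10}\}$ be an integer, and suppose that $\sum_i\int|x|^2\,d\mu_i\le N$ almost surely. Then, with $a=d\log N$,
\[
\Pr\big[F(B(S,1))\le e^{-C_0a^4}\big]\le\tfrac12,\qquad
\Pr\big[F^\circ(B(S,1))\le e^{-C_0a^2}\big]\le\tfrac12 .
\]
\end{lemma}

Its proof uses the next two lemmas. The first is an elementary form of the two-constants theorem. The second bounds the cost of inserting one prescribed jump into an independent sum.

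\begin{lemma}\label{lem:prop}
Let $\Phi$ be analytic near the closed unit disc, with $|\Phi|\le1$ on the disc and $|\Phi|\le\eta$ on $[0,\rho_0]$. Then for $0<\rho_0\le x<1$ and every integer $k\ge1$,
\[
|\Phi(x)|\le x^k+2\eta\,(11/\rho_0)^k .
\]
\end{lemma}

\begin{lemma}\label{lem:insert}
Fix $h,\kappa>0$, an integer $w\ge0$ and $x\in\R^d$. Call a vector large if its norm exceeds $h$, and put $D_x=B(x,h)\setminus B(0,h)$. Assume one of the following.
\begin{enumerate}
\item[(a)] $U$ is the sum of the points, and $W$ the number of large points, of a Poisson process with finite intensity $\lambda$, where $\lambda(D_x)\ge\kappa/2$.
\item[(b)] $U=\sum_jY_j$ with independent $Y_j$, and $W=\#\{j\in\mathcal Q:Y_j\text{ is large}\}$ for a set of indices $\mathcal Q$. Moreover, $\sum_{j\in\mathcal Q}\Pr[Y_j\in D_x]\ge\kappa$, and $\Pr[|Y_j|>h]\le\tau$ for all $j\in\mathcal Q$, where $w\tau\le\kappa/2$.
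\end{enumerate}
Then for all $y\in\R^d$ and $s>0$,
\[
\Pr[\,|U+x-y|\le s,\ W\le w\,]\le\frac{2(w+1)}\kappa\,\Pr[\,|U-y|\le s+2h,\ W\le w+1\,].
\]
\end{lemma}

The last lemma turns the range condition into conditions on the individual laws.

\begin{lemma}\label{lem:range}
Let $\mu_1,\dots,\mu_n$ be non-random, let $R\ge1$ and $\eps\le1/8$, and put $K=32dR^2$. If $F(B(0,R)^c)\le\eps$ and $m_i$ is the vector of coordinatewise lower medians of $\mu_i$, then
\[
\sum_i\mu_i(B(m_i,K)^c)\le16d\eps,\qquad\sum_i\int\min\{|x-m_i|^2,1\}\,d\mu_i\le K .
\]
If instead $F^\circ(B(0,R)^c)\le\eps$, the same bounds hold with $m_i=0$.
\end{lemma}

The four lemmas are proved in Section~\ref{sec:pf_lemmas}.

\subsection{Proofs for Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By scaling, let $r=1$. Since $\Gamma\ge\log2$, we may assume that $\eps\le1/8$. Put $K=32dR^2$ and $u=\log(e/\eps)$.

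Subtracting the predictable medians $m_i$ from the summands translates $S$ and $F$ by the same vector, so it leaves $F(B(S,1))$ unchanged. After this replacement, Lemma~\ref{lem:range} and \eqref{eq:count} bound the probability in \eqref{eq:general} by $16d\eps+\Pr[A]$, where
\[
A=\Big\{\max_i|X_i|\le K,\quad\sum_i\int\min\{|x|^2,1\}\,d\mu_i\le K,\quad F(B(S,1))\le\eps\Big\}.
\]
We may assume that $\Pr[A]>\eps$.

\medskip\noindent\textbf{Change of measure.}
Let $\Qr=\Pr[\,\cdot\mid A]$ and $\pi_i=\Pr[A\mid\cF_i]$. There is an $\cF_{i-1}$-measurable random function $f_i$, with $0\le f_i\le1/\pi_{i-1}$, such that
\[
\E[\pi_i\mid\cF_{i-1},X_i]=\pi_{i-1}f_i(X_i).
\]
We take $f_i\equiv1$ when $\pi_{i-1}=0$. Then $\int f_i\,d\mu_i=1$, and $\nu_i=f_i\mu_i$ is the conditional law of $X_i$ under $\Qr$. It is $\Qr$-almost surely concentrated on $B(0,K)$.

Let $\ell_i=\log f_i$ where $f_i>0$, and $\ell_i=0$ elsewhere. Put
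\[
\Delta_i=\int\ell_i\,d\nu_i=\int(f_i\log f_i-f_i+1)\,d\mu_i\ge0 .
\]
The product $\prod_if_i(X_i)$ has $\Pr$-mean one, so $\E_\Qr\exp(\sum_i\ell_i(X_i))\le1/\Pr[A]$. The negative parts of the $\ell_i(X_i)$ are $\Qr$-integrable, because $f\log f\ge-1/e$. Jensen's inequality therefore gives
\[
\E_\Qr\sum_i\Delta_i=\E_\Qr\sum_i\ell_i(X_i)\le\log(1/\Pr[A])\le u .
\]
Each of the following three inequalities fails with $\Qr$-probability at most $1/10$:
\begin{equation}\label{eq:three}
\sum_i\ell_i(X_i)\le\log\frac{10}{\Pr[A]},\qquad\sum_i\Delta_i\le10u,\qquad\min_i\pi_i\ge\frac\eps{10}.
\end{equation}
For the first two this is Markov's inequality. For the third, stopping the martingale $\pi_i$ when it first falls below $\eps/10$ gives $\Pr[A,\ \min_i\pi_i<\eps/10]\le\eps/10$.

\medskip\noindent\textbf{The lifted sequence.}
Consider $\bar X_i=(X_i,\ell_i(X_i))\in\R^{d+1}$ under $\Qr$. For $f\ge0$ and $s\in[0,1]$,
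\[
fs\le(f\log f-f+1)+2s,\qquad f\log^2f\le C(1+\log_+f)(f\log f-f+1).
\]
The first is Young's inequality combined with $e^s-1\le2s$. The second follows by comparing the two sides near $0$, $1$ and $\infty$. Apply the first with $s=\min\{|x|^2,1\}$, and note that $|x|^2\le K^2s$ on $B(0,K)$. On the event \eqref{eq:three} we obtain
\[
\sum_i\int(|x|^2+\ell_i(x)^2)\,d\nu_i\le K^2(10u+2K)+Cu^2\le N ,
\]
where $N=\lceil C(dKu)^{10}\rceil$ and $C$ is large enough that $N\ge\max\{N_0,(d+1)^{10}\}$. Note that $a:=(d+1)\log N\le C\Gamma$.

Replace $\bar X_i$ by zero from the first index at which the running sum of conditional second moments exceeds $N$. This is a predictable modification, and it has no effect on the event \eqref{eq:three}. Apply Lemma~\ref{lem:typical} to the modified sequence under $\Qr$. Since $1/2+3/10<1$, there is an outcome in $A$ at which \eqref{eq:three} holds and at which independent $Z_i\sim\nu_i$ satisfy
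\begin{equation}\label{eq:lifted}
\Pr_Z\Big[\,\Big|\sum_iZ_i-S\Big|\le1,\ \Big|\sum_i\ell_i(Z_i)-\sum_i\ell_i(X_i)\Big|\le1\Big]\ge e^{-C_0a^4}.
\end{equation}
We have $\mu_i\ge e^{-\ell_i}\nu_i$ as measures. Hence, at this outcome,
\begin{equation}\label{eq:back}
\eps\ge F(B(S,1))\ge\E_Z\Big[e^{-\sum_i\ell_i(Z_i)};\ \Big|\sum_iZ_i-S\Big|\le1\Big]\ge\frac{\Pr[A]}{10e}\,e^{-C_0a^4}.
\end{equation}
This proves \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For \eqref{eq:acc}, repeat the preceding proof with $F^\circ$ in place of $F$ and with $m_i=0$, using the second bound in Lemma~\ref{lem:typical}. An accompanying law is obtained by drawing an independent Poisson$(1)$ number of samples, in place of one sample, from each conditional law. So \eqref{eq:lifted} holds with sums over all these samples and with $a^2$ in place of $a^4$. The change of measure in \eqref{eq:back} is then applied conditionally on the Poisson numbers.

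For \eqref{eq:id}, assume again that $\eps\le1/8$, and fix $k\geq 1$. Using independent auxiliary randomness, split $X_i$ into $k$ pieces, drawn from the conditional law of $k$ independent $\mu_i^{*1/k}$-distributed vectors given that their sum is $X_i$. Given $\cF_{i-1}$ and the pieces of the earlier summands, the new pieces are independent with law $\mu_i^{*1/k}$. Reveal them one at a time, and reveal the rest of $\cF_i$ together with the last one. This gives an adapted sequence with the same sum $S$ and with accompanying law $F_k^\circ=\mathrm{CP}(k\sum_i\mu_i^{*1/k})$.

As $k\to\infty$, the characteristic function of $F_k^\circ$ converges to that of $F$. By the portmanteau theorem, on $\mathcal E(F)$ we have $F_k^\circ(B(S,r))\le2\eps$ and $F_k^\circ(B(0,2R)^c)\le2\eps$ for all large $k$. Fatou's lemma and \eqref{eq:acc} now give \eqref{eq:id}.

The lower bound \eqref{eq:lower} is proved in Section~\ref{sec:extremal}.
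\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldp}]
We may assume that $\inf_DI>0$. Take $0<b'<b<\inf_DI$. The compact set $\{I\le b\}$ is disjoint from $D$. So there are $0<r\le R$ for which it is disjoint from the closed set $D^r\cup\{x:|x|\ge R\}$. For large $n$, this closed set has $F_n$-mass at most $e^{-b'v_n}$ almost surely on $A_n$. Apply \eqref{eq:sets} with $\eps=e^{-b'v_n}$. Then $\Gamma^4=O(\log^4v_n)=o(v_n)$, and the result follows on letting $b'\uparrow\inf_DI$.
\end{proof}

\subsection{Proof for Application}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Take $X_i=z_ie_i$. On almost every path, $F$ is the law of a fixed-design sum with the realized design, so $F(\mathcal A(z)^c)\le e^{-t}$. If $\operatorname{dist}(S,\mathcal A(z))>r$, it follows that $F(B(S,r))\le e^{-t}$.

A variable with $\phi_{\alpha,L}$-norm at most one exceeds $s$ in absolute value with probability at most $2\exp(-\min\{s^2,(s/L)^\alpha\})$. A union bound therefore gives $F(B(0,R)^c)\le e^{-t}$ for
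\[
R=n\bar L\,(t+\log2n)^{\max\{1/2,1/\alpha\}} .
\]
With this $R$ and $\eps=e^{-t}$, we have $\Gamma\le C(\alpha)d\log(2dn\bar Lt/r)$. Apply \eqref{eq:general} or \eqref{eq:id}.
\end{proof}

\subsection{Proof of Lemmas}\label{sec:pf_lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
The constants $C$ in this proof do not depend on $C_0$ or $N_0$. We choose $C_0$ first. Since $a^4\le N^{2/5}\log^4N$, we can then choose $N_0$ so large that $e^{-\sqrt N}\le e^{-C_0a^4}$.

Put $h=1/(24N)$ and $M=N/h^2$. Call a vector \emph{large} if its norm exceeds $h$, and \emph{small} otherwise, and let $D_x=B(x,h)\setminus B(0,h)$. The probabilities $p_i=\mu_i(B(0,h)^c)$ satisfy $\sum_ip_i\le M$. Partition $B(0,5\sqrt N)$ into $J\le e^{Ca}$ Borel cells of diameter at most $h$, and put $\kappa=1/(25J)$. We record three facts.
\begin{enumerate}
\item[(i)] By Markov's inequality, outside an event of probability at most $2/25$, all $X_i$ lie in $B(0,5\sqrt N)$ and at most $25M$ of them are large.
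\item[(ii)] Suppose that an $\R^d$-valued martingale starts at zero, and that its increments have norm at most $2h$ and conditional second moments summing to at most $2h$. By Freedman's inequality in each coordinate, its final norm exceeds $1/8$ with probability at most $2d\exp(-1/(320dh))\le e^{-\sqrt N}$.
\item[(iii)] If $W$ is Poisson or a sum of independent indicators, then $\Pr[W\ge k]\le(\E W)^k/k!$. In particular, $\Pr[W>8M]\le e^{-N}$ when $\E W\le M$, and $\Pr[W>N]\le e^{-N}$ when $\E W\le1/e$.
\end{enumerate}

We use the test function $g(x)=\prod_{j=1}^d(1-8\sqrt d\,|x_j|)_+$. It satisfies
\[
\tfrac12\one_{B(0,h)}\le g\le\one_{B(0,1/8)},\qquad g(x)=\int e^{\ii\langle\theta,x\rangle}\gamma(d\theta),
\]
where the probability measure $\gamma$ is a product of Fej\'er densities. Each of these densities is at least $1/(56\sqrt d)$ on $[-1,1]$, so $\gamma([-1/N,1/N]^d)\ge e^{-Ca}$.

Auxiliary variables with index $i$ are generated from $\mu_i$ and from fresh randomness independent of $\cF_n$. Martingales that involve them refer to the filtration in which this randomness is revealed at time $i$.

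\bigskip\noindent\textbf{Case of $F^\circ$.}
Let $H=\mathrm{CP}(\Lambda/2)$, so that $F^\circ=H*H$, and let $\eta=e^{-C_0a^2/2}$. We split $S$ at random into two parts and show that both are plausible under $H$.

Let $G$ be the event that at most $25M$ of the $X_i$ are large and that $\Lambda(D_{X_i})\ge\kappa$ for each large $X_i$. Apply \eqref{eq:count} to the set of large vectors in each cell. Together with (i), this gives $\Pr[G^c]\le2/25+J\kappa=3/25$.

For $\rho\in[0,1]$, let $\xi_i$ be independent Bernoulli$(\rho/2)$ variables. Given $\cF_n$, let $U_\rho$ be the sum of the points of an independent Poisson process with intensity $(1-\rho)\Lambda/2$. Put
\[
T_\rho=U_\rho+\sum_i\xi_iX_i .
\]
Let $m_*=\frac12\int x\,d\Lambda$. Fix a point $y_j$ in the $j$th cell, and define
\[
E_j=G\cap\{H(B(m_*+y_j,3/8))\le\eta\},\qquad\Phi_j(\rho)=\E[\one_{E_j}\,g(T_\rho-m_*-y_j)].
\]

\emph{Step 1: a bound on a complex disc.}
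Put $v_i=e^{\ii\langle\theta,X_i\rangle}-1$ and $w_i=\E_{i-1}v_i$. The characteristic function of $T_\rho$ given $\cF_n$ is
\[
\Pi_\rho(\theta)=\prod_i\Big(1+\frac\rho2v_i\Big)\exp\Big(\frac{1-\rho}2w_i\Big).
\]
Hence $\Phi_j(\rho)=\int\E[\one_{E_j}e^{-\ii\langle\theta,m_*+y_j\rangle}\Pi_\rho(\theta)]\,\gamma(d\theta)$, and this formula extends $\Phi_j$ to an entire function. Since $|v_i|^2=-2\Re v_i$, for complex $\rho$ we have
\[
\E_{i-1}\Big|1+\frac\rho2v_i\Big|^2=1+\Re(\rho w_i)-\frac{|\rho|^2}2\Re w_i .
\]
Using $1+x\le e^x$, the conditional mean square of the $i$th factor of $\Pi_\rho$ is at most $\exp((1-|\rho|^2/2)\Re w_i)$. This is at most one for $|\rho|\le\sqrt2$. On that disc, therefore, $\E|\Pi_\rho(\theta)|^2\le1$ and $|\Phi_j|\le1$.

\emph{Step 2: a bound near zero.}
Let $0\le\rho\le\rho_0:=\kappa/(10^3M^2)$, and write $y=m_*+y_j$. Put $m_\rho=\frac\rho2\int_{B(0,h)}x\,d\Lambda$. By (ii), except with probability $e^{-\sqrt N}$, the sum of $\xi_iX_i$ over the small $X_i$ is within $1/8$ of $m_\rho$.

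Now condition on a path in $E_j$. By (iii), except with probability $2e^{-N}$, at most $N$ large $X_i$ have $\xi_i=1$, and the number $W_\rho$ of large points in $U_\rho$ is at most $8M$. Consequently,
\[
\Phi_j(\rho)\le3e^{-\sqrt N}+\E\Big[\one_{E_j}\sum_I\rho^{|I|}P_I\Big],
\]
where $I$ ranges over the sets of at most $N$ indices of large $X_i$, and
\[
P_I=\Pr\Big[\,\Big|U_\rho+m_\rho+\sum_{i\in I}X_i-y\Big|\le\tfrac14,\ W_\rho\le8M\ \Big|\ \cF_n\Big].
\]

Add an independent Poisson process with intensity $\rho\Lambda/2$. By the Markov and Chebyshev inequalities, with probability at least $1-\rho M\ge1/2$ it has no large point and its sum is within $h$ of $m_\rho$. Let $U\sim H$ be the sum of the superposed process and $W$ its number of large points. Then
\[
P_I\le2\,\Pr\Big[\,\Big|U+\sum_{i\in I}X_i-y\Big|\le\tfrac14+h,\ W\le8M\ \Big|\ \cF_n\Big]\le2\Big(\frac{18M}\kappa\Big)^{|I|}H(B(y,3/8)).
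\]
The last step applies Lemma~\ref{lem:insert}(a) once for each $i\in I$, and uses $8M+N\le9M$ and $3Nh=1/8$. Since $\sum_I(18M\rho/\kappa)^{|I|}\le\exp(450M^2\rho/\kappa)\le2$, we obtain
\[
0\le\Phi_j(\rho)\le3e^{-\sqrt N}+4\eta\le7\eta .
\]

\emph{Step 3: conclusion.}
Lemma~\ref{lem:prop}, applied to $z\mapsto\Phi_j(\sqrt2z)$, gives
\[
\Phi_j(1)\le2^{-k/2}+14\eta\,(16/\rho_0)^k .
\]
Choose $k\le Ca$ with $2^{-k/2}\le1/(200J)$. Because $\log(1/\rho_0)\le Ca$, the second term is at most $\eta e^{Ca^2}$. So $\Phi_j(1)\le1/(100J)$ if $C_0$ is large.

The vector $T_1-m_*$ is a sum of martingale differences with $\E|T_1-m_*|^2\le N/2$. It therefore lies outside $B(0,5\sqrt N)$ with probability at most $1/50$. Suppose that it lies in the $j$th cell, that $G$ holds, and that $H(B(T_1,1/2))\le\eta$. Then $E_j$ holds and $g(T_1-m_*-y_j)\ge1/2$. Hence
\[
\Pr[G,\ H(B(T_1,1/2))\le\eta]\le\frac1{50}+2\sum_j\Phi_j(1)\le\frac1{25}.
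\]
Given $\cF_n$, the vector $S-T_1=\sum_i(1-\xi_i)X_i$ has the same law as $T_1$. So with probability at least $1-3/25-2/25$,
\[
F^\circ(B(S,1))\ge H(B(T_1,1/2))\,H(B(S-T_1,1/2))>\eta^2=e^{-C_0a^2}.
\]

\bigskip\noindent\textbf{Case of $F$.}
Now let $\eta=e^{-C_0a^4}$, $\tau=\kappa/(18M)$ and $\kappa'=\kappa\tau/M$. Call an index $i$ \emph{quiet} if $p_i\le\tau$, and \emph{busy} otherwise. This classification is predictable, and at most $M/\tau$ indices are busy. Let $G$ be the event that
\begin{itemize}
\item at most $25M$ of the $X_i$ are large;
\item $\sum_{j\text{ quiet}}\mu_j(D_{X_i})\ge\kappa$ whenever $i$ is quiet and $X_i$ is large;
\item $\mu_i(B(X_i,h))\ge\kappa'$ whenever $i$ is busy.
\end{itemize}
Outside the event in (i), the second condition fails with probability at most $J\kappa$, by \eqref{eq:count}. The third fails only if some busy $X_i$ falls in a cell of $\mu_i$-mass less than $\kappa'$, which has probability at most $(M/\tau)J\kappa'=J\kappa$. So $\Pr[G^c]\le4/25$.

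Suppose that the assertion of the lemma is false. Then the event $E=G\cap\{F(B(S,1))\le\eta\}$ has probability at least $1/3$. Given $\cF_n$, let $Y_i\sim\mu_i$ and $\xi_i\sim\text{Bernoulli}(\rho)$ be independent, and define
\[
T_\rho=\sum_i\big(\xi_iX_i+(1-\xi_i)Y_i\big),\qquad\Phi(\rho)=\E[\one_E\,g(T_\rho-S)].
\]

\emph{Step 1: a bound on the unit disc.}
Let $\hat\mu_i$ be the characteristic function of $\mu_i$, and put $v_i=1-\hat\mu_i(\theta)e^{-\ii\langle\theta,X_i\rangle}$. Then
\begin{equation}\label{eq:identity}
\E_{i-1}v_i=\E_{i-1}|v_i|^2=q_i:=1-|\hat\mu_i(\theta)|^2 .
\end{equation}
The characteristic function of $T_\rho-S$ given $\cF_n$ is $\Pi_\rho(\theta)=\prod_i(1-(1-\rho)v_i)$. Thus $\Phi(\rho)=\int\E[\one_E\Pi_\rho(\theta)]\,\gamma(d\theta)$ is a polynomial. By \eqref{eq:identity}, for complex $\rho$,
\[
\E_{i-1}|1-(1-\rho)v_i|^2=1-(1-|\rho|^2)q_i .
\]
Hence $\E|\Pi_\rho(\theta)|^2\le1$ and $|\Phi(\rho)|\le1$ for $|\rho|\le1$.

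\emph{Step 2: a lower bound at an interior point.}
Let $b\ge1$, $\beta=1/(10b^2)$ and $s=1\pm\ii b$, so that $\beta|s|^2\le1/5$. Using the principal logarithm, put $\zeta_i=\Re(s\log(1-\beta v_i))$. Since $|\beta v_i|\le1/5$,
\[
|\zeta_i|\le2\beta|s||v_i|\le1,\qquad\zeta_i\le-\beta\Re(sv_i)+\beta^2|s||v_i|^2 .
\]
The inequality $e^x\le1+x+x^2$ on $[-1,1]$ and \eqref{eq:identity} now give
\[
\E_{i-1}e^{\zeta_i}\le1-\beta q_i+5\beta^2|s|^2q_i\le1 .
\]
With $\Theta=\sum_i\arg(1-\beta v_i)$, this means that $\E[|\Pi_{1-\beta}(\theta)|e^{\pm b\Theta}]\le1$. The real part of $\Pi_{1-\beta}(\theta)$ can be negative only when $|\Theta|>\pi/2$. Therefore, for every $\theta$,
\[
\Re\E[\one_E\Pi_{1-\beta}(\theta)]\ge-2e^{-b}.
\]

Moreover, $T_\rho-S=\sum_i(1-\xi_i)(Y_i-X_i)$ is a sum of martingale differences, with $\E|T_\rho-S|^2\le2N$. For $\theta\in[-1/N,1/N]^d$, the bound $\cos x\ge1-x^2/2$ then gives
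\[
\Re\E[\one_E\Pi_{1-\beta}(\theta)]\ge\Pr[E]-d/N\ge1/4 .
\]
Integrating against $\gamma$, we find $\Phi(1-\beta)\ge\frac14e^{-Ca}-2e^{-b}$. So we can fix $b\le Ca$ such that
\begin{equation}\label{eq:interior}
\Phi(1-\beta)\ge e^{-b}.
\end{equation}

\emph{Step 3: a bound near zero.}
Let $\mathcal K$ be the set of quiet indices $i$ for which $X_i$ is small. On $G$, at most $M'=M/\tau+25M$ indices lie outside $\mathcal K$. Let $0\le\rho\le\rho_0:=\kappa\kappa'/(100MM')$.

For each quiet $i$, draw $Y_i'$ from $\mu_i$ conditioned on $B(0,h)$. The terms $\one\{i\in\mathcal K\}\xi_i(X_i-Y_i')$ are martingale differences of norm at most $2h$, and their conditional second moments sum to at most $2\rho N\le2h$. Let $T'$ be obtained from $T_\rho$ by replacing $X_i$ with $Y_i'$ for $i\in\mathcal K$. By (ii),
\[
\Phi(\rho)\le e^{-\sqrt N}+\Pr[E,\ |T'-S|\le1/4].
\]

Condition on a path in $E$. The summands of $T'$ are then independent, and for $i\in\mathcal K$ the $i$th summand has law
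\[
(1-\rho)\mu_i+\rho\,\mu_i(\,\cdot\mid B(0,h))\le(1+2\rho p_i)\mu_i .
\]
Replacing these laws by $\mu_i$ costs a factor of at most $e^{2\rho M}\le2$. Decompose according to the set $I=\{i\notin\mathcal K:\xi_i=1\}$, and use (iii) twice. This gives
\[
\Pr[\,|T'-S|\le1/4\mid\cF_n]\le e^{-N}+2\sum_{I\subset\mathcal K^c,\ |I|\le N}\rho^{|I|}(e^{-N}+P_I),
\]
where
\[
P_I=\Pr\Big[\,\Big|\sum_{i\notin I}Y_i+\sum_{i\in I}X_i-S\Big|\le\tfrac14,\ W_I\le8M\ \Big|\ \cF_n\Big]
\]
and $W_I$ counts the quiet $i\notin I$ for which $Y_i$ is large.

The event in $P_I$ is conditionally independent of $(Y_i)_{i\in I}$. With probability at least $(\kappa')^{|I|}$, we have $Y_i\in B(X_i,h)$ for every busy $i\in I$, while $Y_i$ is small for every quiet $i\in I$. Therefore, with $U=\sum_iY_i\sim F$ and $W=W_\emptyset$,
\begin{align*}
P_I&\le(\kappa')^{-|I|}\,\Pr\Big[\,\Big|U+\sum_{i\in I\text{ quiet}}X_i-S\Big|\le\tfrac14+Nh,\ W\le8M\ \Big|\ \cF_n\Big]\\
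&\le\Big(\frac{18M}{\kappa\kappa'}\Big)^{|I|}F(B(S,3/8)).
\end{align*}
The last step applies Lemma~\ref{lem:insert}(b) once for each quiet $i\in I$, with $\mathcal Q$ the set of quiet indices. Its hypotheses hold on $G$ because these $X_i$ are large and $9M\tau=\kappa/2$. By the choice of $\rho_0$, we have $\sum_I(18M\rho/(\kappa\kappa'))^{|I|}\le2$. Collecting the terms,
\[
0\le\Phi(\rho)\le e^{-\sqrt N}+5e^{-N}+4\eta\le10\eta .
\]

\emph{Step 4: conclusion.}
Apply Lemma~\ref{lem:prop} with $x=1-\beta$ and $k=\lceil(b+1)/\beta\rceil\le Ca^3$. Since $\log(1/\rho_0)\le Ca$, inequality \eqref{eq:interior} yields
\[
e^{-b}\le\Phi(1-\beta)\le e^{-b-1}+20\,e^{-C_0a^4}e^{Ca^4}.
\]
As $b\le Ca$, this is a contradiction when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
Let $P$ be the polynomial of degree less than $k$ that interpolates $\Phi$ at the points $\rho_j=j\rho_0/k$, $1\le j\le k$. On the unit disc, Lagrange's formula gives
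\[
|P|\le\eta\Big(\frac{2k}{\rho_0}\Big)^{k-1}\sum_{j=1}^k\frac1{(j-1)!\,(k-j)!}=\eta\Big(\frac4{\rho_0}\Big)^{k-1}\frac{k^k}{k!}\le\eta':=\eta\Big(\frac{11}{\rho_0}\Big)^k .
\]
The function $\Phi-P$ vanishes at the $\rho_j$. Dividing by the corresponding Blaschke product and using the maximum principle, we get
\[
|\Phi(x)-P(x)|\le(1+\eta')\prod_{j=1}^k\frac{x-\rho_j}{1-\rho_jx}\le(1+\eta')x^k .
\]
Hence $|\Phi(x)|\le x^k+2\eta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:insert}]
Let $A$ and $A'$ be the events on the left and right sides of the claimed inequality.

In case (a), adding a point of $D_x$ to a configuration in $A$ produces a configuration in $A'$. A configuration in $A'$ has at most $w+1$ points in $D_x$. Mecke's formula therefore gives $\lambda(D_x)\Pr[A]\le(w+1)\Pr[A']$.

In case (b), put $c_j=\Pr[Y_j\in D_x]\le\tau$ for $j\in\mathcal Q$. Let $A_j$ be the event that $|U-Y_j+x-y|\le s+h$ and that at most $w$ of the $Y_l$ with $l\in\mathcal Q\setminus\{j\}$ are large. It is independent of $Y_j$, and
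\[
A\cap\{|Y_j|\le h\}\subset A_j,\qquad A_j\cap\{Y_j\in D_x\}\subset A' .
\]
On $A$, the indices $j\in\mathcal Q$ with $|Y_j|\le h$ carry total weight $\sum c_j\ge\kappa-w\tau\ge\kappa/2$. Thus
\[
\frac\kappa2\Pr[A]\le\sum_{j\in\mathcal Q}c_j\Pr[A_j]\le\sum_{j\in\mathcal Q}\Pr[A',\ Y_j\in D_x]\le(w+1)\Pr[A'].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Let $\tilde Y_i$ be the difference of two independent samples from $\mu_i$, independently for each $i$. Then $\Pr[|\sum_i\tilde Y_i|>2R]\le2\eps$. L\'evy's inequality gives $\Pr[\max_i|\tilde Y_i|>2R]\le4\eps\le1/2$, and so $\sum_i\Pr[|\tilde Y_i|>2R]\le8\eps$. Since $K\ge2\sqrt dR$, weak symmetrization in each coordinate gives the first bound.

On $[0,1/R]$, the characteristic function of the $j$th marginal of $F$ has modulus at least $(1-\eps)\cos1-\eps\ge1/3$. Hence $\sum_i\E[1-\cos(\theta\tilde Y_{ij})]\le2\log3$ for $\theta$ in this interval. Average over $\theta$ and use $1-(\sin y)/y\ge\min\{y^2,1\}/7$ to obtain
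\[
\sum_i\E\min\{\tilde Y_{ij}^2,R^2\}\le16R^2 .
\]
Weak symmetrization and summation over $j$ give the second bound.

The difference of two independent samples from $F^\circ$ is a sum of Poisson points with intensity $2\Lambda$, multiplied by independent random signs. L\'evy's inequality, applied conditionally on the points, gives $1-\exp(-2\Lambda(B(0,2R)^c))\le4\eps$. So $\Lambda(B(0,2R)^c)\le4\eps$. The bound on the characteristic function now reads $\int(1-\cos\theta x_j)\,d\Lambda\le\log3$, and the same averaging completes the proof.
\end{proof}

\section{The Extremal Sequence}\label{sec:extremal}

Fix $m\ge2$. The sequence runs in $m$ rounds, each with $2^m$ time slots. To slot $s\in\{1,\dots,2^m\}$ of round $j\in\{1,\dots,m\}$ we attach the integer
\[
x_{j,s}=16^m+4^m2^{j-1}+s
\]
and a rate $\lambda_{j,s}>0$. A slot is \emph{active} if all earlier summands in its round are zero. In an active slot, the summand is $x_{j,s}$ times a fresh Poisson$(\lambda_{j,s})$ variable. In an inactive slot it is zero. All conditional laws are infinitely divisible.

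Let $A$ be the event that every round $j$ has a nonzero summand, say in slot $s_j$, and that the Poisson variable in that slot equals one. On $A$, the active slots are those with $s\le s_j$, and
\[
S=m16^m+4^m(2^m-1)+\sum_js_j .
\]
We claim that $\sum_jx_{j,s_j}$ is the only way to write $S$ as a sum of active values $x_{j,s}$, with repetitions allowed.

Indeed, such a representation has at most $m$ terms, because $S<(m+1)16^m$. As $m2^m<4^m$, there are then no carries in base $4^m$. So there are exactly $m$ terms, their powers $2^{j-1}$ sum to $2^m-1$, and their slot numbers sum to $\sum_js_j$. The powers are distinct, since otherwise $2^m-1$ would be a sum of fewer than $m$ powers of two. Each round therefore contributes one term. Its slot number is at most $s_j$, and hence equals $s_j$. This proves the claim. Both $F$ and $F^\circ$ are compound Poisson laws whose jumps are multiples of active values, and in both the jump $x_{j,s}$ from slot $(j,s)$ has rate at most $\lambda_{j,s}$. Consequently, on $A$,
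\begin{equation}\label{eq:unique}
\max\{F(\{S\}),F^\circ(\{S\})\}\le\prod_{j=1}^m\lambda_{j,s_j}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:lower}]
Take $m=kd$, $\lambda_{j,s}=2^{-m}$ and $\eps=2^{-m^2}$. Then
\[
\Pr[A]=\Big(\sum_{s=1}^{2^m}2^{-m}e^{-s2^{-m}}\Big)^m\ge e^{-m}.
\]
Since $x_{j,s}<32^{kd}$, we may replace each $x_{j,s}$ by the vector of its $d$ digits in base $32^k$. The original sequence is a linear image of the new one, so \eqref{eq:unique} still holds. With $r=1/2$, both $F$ and $F^\circ$ therefore give mass at most $\eps$ to $B(S,r)$ on $A$.

Under either law, the total multiplicity $W$ of the digit vectors satisfies
\[
\E e^W\le\exp\Big(\sum_{j,s}\big(e^{(e-1)\lambda_{j,s}}-1\big)\Big)\le e^{3m}.
\]
So $W>4m^2$ has probability at most $\eps$. Each digit vector has norm at most $\sqrt d\,32^k$, and hence the range condition holds with $R=4m^2\sqrt d\,32^k$. Because $k\ge2+\log d$, these parameters give $m\le\Gamma\le Cm$. We conclude that
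\[
\Pr[\mathcal E(F)\cap\mathcal E(F^\circ)]\ge e^{-m}\ge\eps\,e^{m^2/6}\ge\eps\exp(\Gamma^2/C).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:halfline}]
Let $d=1$ and $m\ge3$. By the pigeonhole principle, there is an integer $t$ such that $\sum_jx_{j,s_j}=t$ for at least $2^{m^2}/(m2^m)$ tuples $(s_1,\dots,s_m)$. Put $q=2^{-t-3}$, $\lambda_{j,s}=q^{x_{j,s}}$ and $\eps=2q^t$. Each of these tuples occurs with probability at least $q^t/2$, so
\[
\Pr[A,\ S=t]\ge\eps\,2^{m^2-m}/(4m).
\]
On this event, $F(\{t\})\le q^t$ by \eqref{eq:unique}. The $x_{j,s}$ are distinct positive integers, so Markov's inequality for the function $y\mapsto(2q)^{-y}$ gives
\[
F([t+1,\infty))\le(2q)^{t+1}\exp\Big(\sum_{j,s}2^{-x_{j,s}}\Big)\le e\,(2q)^{t+1}\le q^t .
\]
Thus $\{A,\ S=t\}$ is contained in the event in \eqref{eq:sets} with $D=[t,\infty)$, $r=1/2$ and $R=t$. Since $16^m\le t\le2m16^m$ and $\log(e/\eps)\le Ct^2$, we have $m\le\Gamma\le Cm$, and the assertion follows.
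\end{proof}

\begin{thebibliography}{99}

\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24, 2011.

\bibitem{bentkus} V.~Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.} 32 (2004), 1650--1673.

\bibitem{bk} H.~Bong and A.~K.~Kuchibhotla. Tight concentration inequality for sub-Weibull random variables with generalized Bernstein Orlicz norms. arXiv:2302.03850, 2023.

\bibitem{be} P.~Borwein and T.~Erd\'elyi. Littlewood-type problems on subarcs of the unit circle. \emph{Indiana Univ. Math. J.} 46 (1997), 1323--1346.

\bibitem{csiszar} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12 (1984), 768--793.

\bibitem{dlpg} V.~H.~de la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

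\bibitem{fgl} X.~Fan, I.~Grama and Q.~Liu. Deviation inequalities for martingales with applications. \emph{J. Math. Anal. Appl.} 448 (2017), 538--566.

\bibitem{freedman} D.~A.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975), 100--118.

\bibitem{gpz} O.~Gurel-Gurevich, Y.~Peres and O.~Zeitouni. Localization for controlled random walks and martingales. \emph{Electron. Commun. Probab.} 19 (2014).

\bibitem{hitczenko} P.~Hitczenko. On a domination of sums of random variables by sums of conditionally independent ones. \emph{Ann. Probab.} 22 (1994), 453--468.

\bibitem{jakubowski} A.~Jakubowski. Principle of conditioning in limit theorems for sums of random variables. \emph{Ann. Probab.} 14 (1986), 902--915.

\bibitem{kc} A.~K.~Kuchibhotla and A.~Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. \emph{Inf. Inference} 11 (2022), 1389--1456.

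\bibitem{kw} S.~Kwapie\'n and W.~A.~Woyczy\'nski. \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser, 1992.

\bibitem{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{latala} R.~Lata{\l}a. Estimation of moments of sums of independent real random variables. \emph{Ann. Probab.} 25 (1997), 1502--1513.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{ms} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. \emph{Proc. 54th IEEE Symposium on Foundations of Computer Science}, 2013.

\bibitem{puhalskii} A.~Puhalskii. The method of stochastic exponentials for large deviations. \emph{Stochastic Process. Appl.} 54 (1994), 45--70.

\bibitem{shenlv} Y.~Shen and J.~Lv. Sharp concentration inequalities: phase transition and mixing of Orlicz tails with variance. arXiv:2603.25934, 2026.

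\bibitem{svh} F.~W.~Steutel and K.~van Harn. \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker, 2004.

\end{thebibliography}

\end{document}
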